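# A Short Proof of Ratio Consistency in Band Width Selection for High Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu and Chen (2015) choose the band width of a banded sample covariance by minimizing an estimated Frobenius risk, and prove that the choice is ratio consistent. We give a short and self-contained proof under the same hypotheses. Their criterion is an average, over permutations of the sample, of a bilinear form in two independent covariance estimators. One conditioning step therefore replaces the variance calculations for five families of U-statistics, and one application of Markov's inequality gives the theorem. The argument also yields their coverage probability bound with one hypothesis fewer, and shows that the search range need not be restricted.

*Key Words and Phrases:* Banding estimator; Frobenius risk; Ratio consistency; Sample splitting; U-statistic.

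## 1 Introduction

When the dimension $p$ is comparable to or larger than the sample size $n$, the sample covariance $S_n$ is a poor estimator of the covariance matrix $\Sigma$. For ordered variables, Bickel and Levina (2008) proposed the banding estimator $B_k(S_n)$, which keeps the entries within distance $k$ of the diagonal and sets the others to zero. Its accuracy depends on a good choice of the band width $k$.

Several data-driven choices have been analyzed. For Gaussian data, Yi and Zou (2013) used Stein's unbiased estimate of the Frobenius risk. Li and Zou (2016) showed, through Gaussian moment formulas and martingale inequalities, that under geometric decay this selector lies within $\log n$ of the optimal band width. Sun, Chen and Qiu (2026) and Huang, Ing and Tsay (2026) studied different selectors, designed for the spectral norm. Qiu and Chen (2015), hereafter QC, estimated the Frobenius risk by U-statistics. Their main result, Theorem 1, gives ratio consistency with only four moments. The only earlier proof that we know is their own. It rests on their Lemma A1, proved in a supplement, which bounds the variances of five families of U-statistics of orders two, three and four.

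In this paper, we avoid breaking the criterion into these families. We write each of its increments as a permutation average of inner products of independent vectors, whose variances are bounded by conditioning. The tools are classical. Permutation averaging is due to Hoeffding (1963), and Blanchard and Fermanian (2021) applied it, with pairwise differences, to the estimation of $\mathrm{tr}(\Sigma^2)$. Products of statistics from two half samples appear in Yata and Aoshima (2010) and in Kim and Ramdas (2024), who also condition on one half. Our contribution is to combine these devices into a direct proof of QC's theorem. No lemma of QC is assumed.

Section 2 states the assumptions, and Section 3 locates the target band width. Section 4 presents the consistency and coverage results, and Section 5 removes the restriction on the search range. Section 6 compares the two proofs. All proofs are in the Appendix, whose first three items form the complete proof of the main theorem.

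## 2 Bandable Class and Assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ stand for positive constants that are free of $n$ and $p$ and may vary between lines.

**Assumption 1.** *$p=p(n)\to\infty$ and $n=O(p)$ as $n\to\infty$.*

**Assumption 2.** *$X_i=\Gamma Z_i+\mu$ for $i=1,\dots,n$, where $\Gamma$ is a constant $p\times m$ matrix with $\Gamma\Gamma'=\Sigma=(\sigma_{rs})$. The $Z_i$ are independent and identically distributed. Their coordinates are independent, with mean $0$, variance $1$ and fourth moment $3+\Delta$ for a finite constant $\Delta$.*

QC also assume a common third moment, which we do not need. For $0\le q<p$, put
$$
h(q)=\frac1{p-q}\sum_{l=1}^{p-q}\sigma_{l,l+q}^2,\qquad g(q)=\sum_{l=1}^{p-q}\sigma_{ll}\sigma_{l+q,l+q}.
$$
Following QC, we write $\Sigma\in\mathcal G(\nu,q_p^0)$ when the sequence of covariances satisfies three conditions:

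(i) all eigenvalues of $\Sigma$ lie in $[\nu^{-1},\nu]$;

(ii) $kh(k)\to0$ and $\sum_{q>k}h(q)\to0$ as $k,p\to\infty$;

(iii) $nh(q)>(2+|\Delta|)\lambda_{\max}^2(\Sigma)$ for $q\le q_p^0$ and large $n$, where $q_p^0\to\infty$ and $q_p^0=o(n)$.

## 3 Underlying Band Width

Let $S_n=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)'$. The underlying band width $k_B$ is the smallest minimizer of $p^{-1}\mathrm E\|B_k(S_n)-\Sigma\|_F^2$ over $0\le k<p$. The leading part of this risk is
$$
M_n(k)=\frac1p\sum_{|r-s|>k}\sigma_{rs}^2+\frac1{np}\sum_{|r-s|\le k}\sigma_{rr}\sigma_{ss}.
$$
Grouping the entries by diagonals gives
$$
M_n(k)=\frac2p\sum_{q=k+1}^{p-1}(p-q)h(q)+\frac1{np}\Big\{g(0)+2\sum_{q=1}^kg(q)\Big\}.\tag{3.1}
$$
Let $\tilde k_B$ be the smallest minimizer of $M_n$. With $a=2\max_l\sigma_{ll}^2$ and $b=\min_l\sigma_{ll}^2/2$, define
$$
k_a=\min\{k:h(k)<a/n\}-1,\qquad k_b=\max\{k:h(k)>b/n\}.
$$
The following elementary fact corresponds to QC's Lemma 2(i).

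**Lemma 1.** *Under Assumption 1 and for $\Sigma\in\mathcal G(\nu,q_p^0)$, we have $k_a\to\infty$, $k_b=o(n)$, and $k_a\le\tilde k_B\le k_b$ for large $n$.*

QC's theorem has two further hypotheses. The first is their separation condition (3.6): for every small $\delta>0$ there is $c_\delta>0$ such that, for large $n$,
$$
M_n(k)-M_n(\tilde k_B)\ge c_\delta\,\tilde k_B/n\quad\text{whenever }|k-\tilde k_B|>\delta\tilde k_B.\tag{3.2}
$$
The second is
$$
(k_b-k_a)/k_a\le C.\tag{3.3}
$$

## 4 Consistency of the Band Width Estimator

Let $\sum^*$ denote a sum over distinct sample indices, and let $P_n^d=n!/(n-d)!$. Writing $l'=l+q$, QC estimate $h(q)$ and $g(q)$ by
$$
\begin{aligned}
\hat h(q)=\frac1{p-q}\sum_{l=1}^{p-q}\Big\{&\frac1{P_n^2}\sum_{i,j}^*X_{il}X_{il'}X_{jl}X_{jl'}-\frac2{P_n^3}\sum_{i,j,k}^*X_{il}X_{kl'}X_{jl}X_{jl'}\\
&+\frac1{P_n^4}\sum_{i,j,k,v}^*X_{il}X_{jl'}X_{kl}X_{vl'}\Big\},\\
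\hat g(q)=\sum_{l=1}^{p-q}\Big\{&\frac1{P_n^2}\sum_{i,j}^*X_{il}^2X_{jl'}^2-\frac1{P_n^3}\sum_{i,j,k}^*\big(X_{il}X_{kl}X_{jl'}^2+X_{il'}X_{kl'}X_{jl}^2\big)\\
&+\frac1{P_n^4}\sum_{i,j,k,v}^*X_{il}X_{jl'}X_{kl}X_{vl'}\Big\}.
\end{aligned}
$$
Their criterion $\hat M_n(k)$ is (3.1) with $\hat h,\hat g$ in place of $h,g$. For fixed $r_1,r_2\ge1$, their estimator is
$$
\hat k_B\in\underset{k_1\le k\le k_2}{\operatorname{argmin}}\ \hat M_n(k),\qquad k_1=\lfloor k_a/r_1\rfloor,\quad k_2=\min\{r_2k_b,n\}.\tag{4.1}
$$
Ties may be broken in any way.

The only random quantities we need to control are the errors in the increments of the criterion,
$$
e_q=\{\hat M_n(q)-\hat M_n(q-1)\}-\{M_n(q)-M_n(q-1)\},\qquad 1\le q<p.
$$

**Lemma 2.** *Under Assumption 2, if $\lambda_{\max}(\Sigma)\le\nu$ and $n\ge4$, then*
$$
\mathrm E\,e_q^2\le\frac{C}{np}\Big\{h(q)+\frac1n\Big\}\qquad(1\le q<p),
$$
*where $C$ depends only on $\nu$ and $\Delta$.*

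Summing this bound over the search range leads to QC's main theorem.

**Theorem 1.** *Suppose that Assumptions 1 and 2, (3.2) and (3.3) hold, and that $\Sigma\in\mathcal G(\nu,q_p^0)$. Then, for every $\delta>0$,*
$$
P(|\hat k_B-\tilde k_B|>\delta\tilde k_B)=o(n/p).
$$
*In particular, $\hat k_B/\tilde k_B\to1$ in probability.*

**Corollary 1.** *Under the same conditions, $\hat k_B/k_B\to1$ in probability.*

For their coverage probability bound, QC add a condition on $M_n$ near its minimum.

**Assumption 3.** *There are $\gamma\ge1$ and an integer $\tau\ge1$ with the following property. For every small $\delta>0$, all large $n$ and all $\eta\in(\tau,\delta\tilde k_B)$,*
$$
M_n(k)-M_n(\tilde k_B)\ge c\,\eta\, n^{-\gamma}\quad\text{if }k\in[k_a,k_b]\text{ and }\eta\le|k-\tilde k_B|<2\eta.
$$

**Theorem 2.** *Under Assumption 3 and the conditions of Theorem 1,*
$$
P(|\hat k_B-\tilde k_B|\le\tau)=1-o(n^{2\gamma-1}/p).
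$$

This is QC's Theorem 2 without its hypothesis $\log(k_2)\sum_{q>k_1}h(q)=o(1)$.

## 5 Extension to Unrestricted Search

The range in (4.1) depends on the unknown $\Sigma$. QC state that ratio consistency persists for the range $[0,n]$ when $n=O(p^{1/3})$. Lemma 2 shows that the range is already immaterial when $n=O(p)$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and $\Sigma\in\mathcal G(\nu,q_p^0)$. With probability $1-O\{(k_a+\log p)/p\}$, which tends to one,*
$$
\hat M_n(k)>\min_{k_a\le j\le k_b}\hat M_n(j)\quad\text{for every }k\in\{0,\dots,p-1\}\setminus[k_a,k_b].
$$

On this event, all search ranges containing $[k_a,k_b]$ give the same minimizers. Under the conditions of Theorem 1, the minimizer of $\hat M_n$ over any such range is therefore ratio consistent. This includes the full range $0\le k<p$.

## 6 Discussion

The main simplification is the proof of Lemma 2. The bound has the same order as the one implied by QC's Lemma A1. Here, however, the third and fourth order U-statistics never need separate treatment, and no pattern of coinciding sample indices is enumerated. The one moment calculation is the variance of a quadratic form, and it serves for both $\hat h$ and $\hat g$.

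The form of the split matters. Hoeffding's usual representation averages the kernel over $N=\lfloor n/4\rfloor$ disjoint blocks of four observations. Even for $\Sigma=I$, this bounds the variance of $(p-q)\hat h(q)$ only by $O(p/n)$. We keep all $N^2$ products between the two halves of the sample, which gives $O(p/n^2)$.

The second simplification is that one random variable, $\max_q|e_q|$, controls all candidate band widths at once. No variance of a partial sum is needed, and Theorems 1 and 2 follow from Markov's inequality at two different levels. These comparisons are based on QC's main text and appendix, as their supplement was not available to us.

## Appendix

**Proof of Lemma 1.** By (i), $a$ and $b$ are bounded away from $0$ and $\infty$. By (ii), $h(p-1)=o(1/p)=o(1/n)$, so $k_a$ is well defined for large $n$. By (iii), $k_a\ge\lfloor q_p^0\rfloor\to\infty$. Since $h(k_a)\ge a/n>b/n$, we have $k_b\ge k_a$. Then (ii) gives $bk_b/n<k_bh(k_b)\to0$.

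From (3.1),
$$
M_n(q)-M_n(q-1)=\frac2p\Big\{\frac{g(q)}n-(p-q)h(q)\Big\}.\tag{A.1}
$$
Here $2b\le g(q)/(p-q)\le a/2$. Also, $h(q)\ge a/n$ for $q\le k_a$, and $h(q)\le b/n$ for $q>k_b$. Therefore
$$
M_n(q)-M_n(q-1)\ \begin{cases}\le-(1-q/p)\,h(q)<0,&1\le q\le k_a,\\[2pt] \ge 2(1-q/p)\,b/n>0,&k_b<q<p.\end{cases}\tag{A.2}
$$
Hence $\tilde k_B\in[k_a,k_b]$. □

**Proof of Lemma 2.** Put $N=\lfloor n/4\rfloor$, $Y_i=(X_{2i-1}-X_{2i})/\sqrt2$, and
$$
A=\frac1N\sum_{i=1}^NY_iY_i',\qquad B=\frac1N\sum_{i=N+1}^{2N}Y_iY_i'.
$$
The matrices $A$ and $B$ are independent and identically distributed with mean $\Sigma$. Thus
$$
T_q=\frac2p\Big\{\frac1n\sum_{l=1}^{p-q}A_{ll}B_{l+q,l+q}-\sum_{l=1}^{p-q}A_{l,l+q}B_{l,l+q}\Big\}
$$
is unbiased for the increment (A.1).

*Step 1: reduction to $T_q$.* The average of $A_{rs}B_{tu}$ over all $n!$ permutations of the sample is
$$
\begin{aligned}
&\frac1{4P_n^4}\sum_{i,j,k,v}^*(X_{ir}-X_{jr})(X_{is}-X_{js})(X_{kt}-X_{vt})(X_{ku}-X_{vu})\\
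&\qquad=\frac1{P_n^4}\sum_{i,j,k,v}^*(X_{ir}X_{is}-X_{ir}X_{js})(X_{kt}X_{ku}-X_{kt}X_{vu}),
\end{aligned}
$$
where the equality uses the symmetries $i\leftrightarrow j$ and $k\leftrightarrow v$. Multiply out the last product. For $(r,s,t,u)=(l,l',l,l')$ the result is the expression in braces in $\hat h(q)$, and for $(l,l,l',l')$ it is the one in $\hat g(q)$. So $e_q$ is the permutation average of $T_q-\mathrm ET_q$. Permutations preserve the law of the sample, and Jensen's inequality gives
$$
\mathrm E\,e_q^2\le\mathrm{Var}(T_q).
$$

*Step 2: linear forms in $A$.* We have $Y_1=\Gamma\xi$, where $\xi=(Z_1-Z_2)/\sqrt2$ has independent coordinates with mean $0$, variance $1$ and fourth moment $3+\Delta/2$. Given a constant $p\times p$ matrix $H$, put $G=\Gamma'(H+H')\Gamma/2$, so that $\|G\|_F\le\nu\|H\|_F$. The summands in
$$
Y_1'HY_1=\sum_jG_{jj}\xi_j^2+2\sum_{i<j}G_{ij}\xi_i\xi_j
$$
are uncorrelated, so its variance is $(2+\Delta/2)\sum_jG_{jj}^2+4\sum_{i<j}G_{ij}^2\le(2+|\Delta|)\|G\|_F^2$. Averaging $N$ independent copies yields
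$$
\mathrm{Var}\Big(\sum_{r,s}H_{rs}A_{rs}\Big)\le\kappa\|H\|_F^2,\qquad\kappa=\frac{(2+|\Delta|)\nu^2}{N}\le\frac Cn.\tag{A.3}
$$
The same bound holds for $B$.

*Step 3: conditioning.* Each of the two sums in $T_q$ has the form $U'V$, where $U$ lists $p-q$ different entries of $A$, and $V$ lists $p-q$ different entries of $B$. By (A.3), both $w'U$ and $w'V$ have variance at most $\kappa|w|^2$ for every constant vector $w$. As $U$ and $V$ are independent,
$$
\begin{aligned}
\mathrm{Var}(U'V)&=\mathrm E\,\mathrm{Var}(U'V\mid V)+\mathrm{Var}\{(\mathrm EU)'V\}\\
&\le\kappa\,\mathrm E|V|^2+\kappa|\mathrm EU|^2\ \le\ \kappa\big(|\mathrm EU|^2+|\mathrm EV|^2\big)+\kappa^2p.
\end{aligned}
$$
Both $|\mathrm EU|^2$ and $|\mathrm EV|^2$ are at most $p\nu^2$ in the first sum, and at most $ph(q)$ in the second. Consequently,
$$
\mathrm{Var}(T_q)\le\frac8p\Big\{\frac{2\kappa\nu^2+\kappa^2}{n^2}+2\kappa h(q)+\kappa^2\Big\}\le\frac C{np}\Big\{h(q)+\frac1n\Big\}.\qquad\square
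$$

**Proof of Theorem 1.** By Lemma 1, $k_1\to\infty$, $k_2=o(n)$, and $k_1\le\tilde k_B\le k_2<p$ for large $n$. Let $\varepsilon_n=\max_{k_1<q\le k_2}|e_q|$. Lemma 2 and (ii) give
$$
\mathrm E\,\varepsilon_n^2\le\sum_{k_1<q\le k_2}\mathrm E\,e_q^2\le\frac C{np}\Big\{\sum_{q>k_1}h(q)+\frac{k_2}n\Big\}=o\Big(\frac1{np}\Big).\tag{A.4}
$$
On the search range, $\hat M_n-M_n$ changes by at most $\varepsilon_n$ at each step. Since $\hat M_n(\hat k_B)\le\hat M_n(\tilde k_B)$, it follows that
$$
M_n(\hat k_B)-M_n(\tilde k_B)\le|\hat k_B-\tilde k_B|\,\varepsilon_n.\tag{A.5}
$$
By (3.3), $|\hat k_B-\tilde k_B|\le k_2\le Ck_a\le C\tilde k_B$. We may take $\delta$ small. If $|\hat k_B-\tilde k_B|>\delta\tilde k_B$, then (3.2) and (A.5) force $\varepsilon_n\ge c_\delta/(Cn)$. By (A.4) and Markov's inequality, this has probability $o(n/p)$, which tends to zero by Assumption 1. □

**Proof of Corollary 1.** We may take $\mu=0$. Put $v_{rs}=\sigma_{rr}\sigma_{ss}+\sigma_{rs}^2$ and $f_{rs}=\sum_j\Gamma_{rj}^2\Gamma_{sj}^2$. Under Assumption 2, $\mathrm{Var}(X_{1r}X_{1s})=v_{rs}+\Delta f_{rs}$. In
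$$
(S_n)_{rs}=\frac{n-1}{n^2}\sum_iX_{ir}X_{is}-\frac1{n^2}\sum_{i\ne j}X_{ir}X_{js},
$$
the two sums are uncorrelated, with variances $n(v_{rs}+\Delta f_{rs})$ and $n(n-1)v_{rs}$. The bias is $-\sigma_{rs}/n$, so
$$
\mathrm E\{(S_n)_{rs}-\sigma_{rs}\}^2=\frac{\sigma_{rs}^2}n+\frac{n-1}{n^2}\sigma_{rr}\sigma_{ss}+\frac{(n-1)^2}{n^3}\Delta f_{rs}.
$$
Moreover, $\sum_{r,s}f_{rs}=\sum_j\{(\Gamma'\Gamma)_{jj}\}^2\le\mathrm{tr}(\Sigma^2)\le p\nu^2$. Summing over the entries gives
$$
\frac1p\,\mathrm E\|B_k(S_n)-\Sigma\|_F^2=\frac{\mathrm{tr}(\Sigma^2)}{np}+\Big(1-\frac1n\Big)\{M_n(k)+\rho_n(k)\},\qquad|\rho_n(k)|\le\frac{|\Delta|\nu^2}n.
$$
Thus $M_n(k_B)-M_n(\tilde k_B)\le2|\Delta|\nu^2/n=o(\tilde k_B/n)$. Condition (3.2) now implies $k_B/\tilde k_B\to1$, and Theorem 1 completes the proof. □

The last two proofs use a consequence of (A.2). Let $k^*$ be the point of $[k_a,k_b]$ nearest to $k$, and take $n$ so large that $k_b\le p/2$. Then $1-q/p\ge1/2$ for $q\le k_a$. For $k_b<k<p$, the average of $1-q/p$ over $k_b<q\le k$ is at least $1/4$. Summing (A.2) therefore gives
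$$
M_n(k)-M_n(k^*)\ge\frac b{2n}|k-k^*|,\qquad0\le k<p.\tag{A.6}
$$

**Proof of Theorem 2.** We claim that, for large $n$,
$$
M_n(k)-M_n(\tilde k_B)\ge c\,n^{-\gamma}\big(|k-\tilde k_B|-\tau\big),\qquad0\le k<p.\tag{A.7}
$$
Fix a small $\delta$, take $k\in[k_a,k_b]$, and put $j=|k-\tilde k_B|$. If $j\le\tau$, the claim is trivial. If $\tau<j<\delta\tilde k_B$, apply Assumption 3 with $\eta=j$. If $j\ge\delta\tilde k_B$, apply (3.2) with $\delta/2$, using $\gamma\ge1$ and the bound $j\le C\tilde k_B$ from (3.3). For $k\notin[k_a,k_b]$, add (A.6) to the claim for $k^*$. This proves (A.7).

If $j=|\hat k_B-\tilde k_B|\ge\tau+1$, then $j-\tau\ge j/(\tau+1)$. In that case (A.5) and (A.7) give $\varepsilon_n\ge cn^{-\gamma}/(\tau+1)$. By (A.4) and Markov's inequality, this has probability $o(n^{2\gamma-1}/p)$. □

**Proof of Proposition 1.** Let $1\le q\le k_a$, so that $h(q)\ge a/n$. By (A.2), the event $\hat M_n(q)\ge\hat M_n(q-1)$ requires $e_q\ge h(q)/2$. By Lemma 2, its probability is at most $C/\{nph(q)\}\le C/p$. Hence $\hat M_n$ is strictly decreasing on $[0,k_a]$ outside an event of probability at most $Ck_a/p$.

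Next suppose that $\hat M_n(k)\le\hat M_n(k_b)$ for some $k>k_b$. By (A.6), the average of $e_q$ over $k_b<q\le k$ is at most $-b/(2n)$. The Cauchy–Schwarz inequality then gives
$$
\frac{b^2}{4n^2}\le\frac1{k-k_b}\sum_{q=k_b+1}^ke_q^2\le\sum_{q=k_b+1}^{p-1}\frac{e_q^2}{q-k_b}.
$$
The last sum does not depend on $k$. Since $h(q)\le b/n$ for $q>k_b$, Lemma 2 bounds its expectation by $C(\log p)/(n^2p)$. By Markov's inequality, such a $k$ exists with probability at most $C(\log p)/p$. Finally, $k_a/p\to0$ by Lemma 1 and Assumption 1. □

## References

[1] Bickel, P. J. and Levina, E. (2008), Regularized Estimation of Large Covariance Matrices. *The Annals of Statistics* **36** 199-227.

[2] Blanchard, G. and Fermanian, J.-B. (2021), Nonasymptotic One- and Two-sample Tests in High Dimension with Unknown Covariance Structure. arXiv:2109.01730.

[3] Hoeffding, W. (1963), Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association* **58** 13-30.

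[4] Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026), Adaptive Banding and Tapering Estimation for High-dimensional Covariance Matrices under Operator Norm. arXiv:2612.19313.

[5] Kim, I. and Ramdas, A. (2024), Dimension-agnostic Inference Using Cross U-statistics. *Bernoulli* **30**. arXiv:2011.05068.

[6] Li, D. and Zou, H. (2016), SURE Information Criteria for Large Covariance Matrix Estimation and Their Asymptotic Properties. *IEEE Transactions on Information Theory* **62**. arXiv:1406.6514.

[7] Qiu, Y. and Chen, S. X. (2015), Bandwidth Selection for High-Dimensional Covariance Matrix Estimation. *Journal of the American Statistical Association* **110** 1160-1174. Results and equations are cited by their numbers in the 2014 preprint, MPRA Paper 59641.

[8] Sun, H.-X., Chen, S. X. and Qiu, Y. (2026), Localization Estimator for High Dimensional Tensor Covariance Matrices. arXiv:2601.06989.

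[9] Yata, K. and Aoshima, M. (2010), Effective PCA for High-dimension, Low-sample-size Data with Singular Value Decomposition of Cross Data Matrix. *Journal of Multivariate Analysis* **101** 2060-2077.

[10] Yi, F. and Zou, H. (2013), SURE-tuned Tapering Estimation of Large Covariance Matrices. *Computational Statistics and Data Analysis* **58** 339-351.
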